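\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\title{Edge Sampling Is Not Adversarially Robust for Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Braverman et al.\ (NeurIPS 2021) proposed that importance sampling with fresh coins withstands adaptively chosen input. One of their examples is the cut sparsifier of Ahn and Guha, which keeps an arriving edge with probability $\rho/c$, where $c$ is its strong connectivity. On a fixed stream, $\rho=O(\eps^{-2}\log n)$ suffices. The known analyses for adaptive streams need $\rho$ to be polynomial in $n$. We show that some loss is unavoidable: an explicit adversary that sees only the output and streams a simple graph breaks the algorithm unless $\rho=\Omega(\eps^{-2}\log^{3/2}n)$. If edges are sampled by their sensitivity, the inverse of their local connectivity, a second attack forces $\rho=\Omega(\eps^{-2}\log^2n)$. We also prove that $\rho=O(\eps^{-2}\log^2n)$ makes both algorithms robust, by way of an online cut counting theorem. This determines the adaptive sampling rate up to a constant for sensitivity sampling, and up to $O(\sqrt{\log n})$ for the Ahn--Guha algorithm.
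\end{abstract}

\section{Introduction}
A streaming algorithm that publishes its summary may influence the data it receives next. Braverman, Hassidim, Matias, Schain, Silwal and Zhou~\cite{BHM} argued that importance sampling copes well with such feedback, because the coin that decides an item's fate is tossed after the item is chosen. They named three tools as robust ``for free'': merge and reduce, row sampling and edge sampling. We ask how far their result on edge sampling can be improved.

Write $\Val_G(S)$ for the weight of the edges of $G$ with exactly one end in $S$. The model is a game on the vertex set $[n]$, with an accuracy $\eps\in(0,1/2]$. In round $t$:
\begin{enumerate}
\item The adversary picks an edge $e_t=u_tv_t$ of positive integer weight $w_t$, knowing all earlier outputs. Let $G_t$ consist of $e_1,\ldots,e_t$. The total weight of the stream is at most $m$.
\item The algorithm tosses fresh coins and outputs a reweighted subgraph $H_t$ of $G_t$.
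\end{enumerate}
The algorithm \emph{fails} if $\err_t(S):=\Val_{H_t}(S)-\Val_{G_t}(S)$ exceeds $\eps\Val_{G_t}(S)$ in absolute value for some $t$ and $S$.

The algorithms we study keep $e_t$ with probability $\min\{1,\rho w_t/c_t\}$, where $\rho\ge1$ is the \emph{sampling rate} and $c_t$ measures how well $u_t$ and $v_t$ are already connected. The \emph{strong rule} uses strong connectivity. For unit weights it is the algorithm of Ahn and Guha~\cite{AG}, which is Algorithm~2 of~\cite{BHM}. The \emph{local rule} uses the minimum $u_t$--$v_t$ cut, and is sensitivity sampling for cut queries.

\paragraph{Related Works.}
On a fixed graph, sampling by strong connectivity succeeds at rate $O(\eps^{-2}\log n)$~\cite{BK}, and sampling by local connectivity succeeds at rate $O(\eps^{-2}\log^2n)$~\cite{FH,HP}. On a fixed stream, the strong rule succeeds at rate $O(\eps^{-2}\log(nm))$~\cite{AG}.

For adaptive streams, Theorem~1.3 of~\cite{BHM} multiplies this rate by $\kappa^2$, where $\kappa$ is the ratio of the largest cut to the smallest. Kenneth-Mordoch and Sapir~\cite{KS} observed that $\kappa=\Omega(n)$. They lowered the rate to $\tilde O(\eps^{-2}n)$, even for hypergraphs, and asked about the remaining gap to the oblivious setting. Goranci et al.~\cite{GKP} recently proved that online leverage score sampling is robust at its oblivious rate. This gives robust spectral sparsifiers with $O(\eps^{-2}n\log^2n)$ edges. It does not cover our two rules, since an edge's leverage score can be much larger than the inverse of either connectivity.

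The closest earlier attacks are on uniform sampling~\cite{BY,ABD}. They exploit set systems whose Littlestone dimension exceeds their VC dimension. For the cuts of the complete graph both dimensions equal $n-1$, so a different mechanism is needed.

\subsection{Our Contributions}
Our first result is that the factor $\kappa^2$ of~\cite{BHM} cannot be replaced by a constant. In the two lower bounds, $c>0$ is an absolute constant, $n$ is sufficiently large, and $n^{-1/10}\le\eps\le c$. The adversary streams a simple unweighted graph and sees only the outputs.

\begin{theorem}[Attack on the strong rule]\label{thm:strong}
If $1\le\rho\le c\,\eps^{-2}\log^{3/2}n$, then some adversary makes the strong rule fail with probability $1-\exp(-n^{\Omega(1)})$.
\end{theorem}

In particular, the Ahn--Guha algorithm with its prescribed rate $C\eps^{-2}(\log n+\log m)$ is not robust for any constant $C$. Against the local rule we can do better.

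\begin{theorem}[Attack on the local rule]\label{thm:local}
If $1\le\rho\le c\,\eps^{-2}\log^2n$, then some adversary makes the local rule fail with probability $1-\exp(-n^{\Omega(1)})$.
\end{theorem}

The second attack is optimal, and the factor $\kappa^2=\Omega(n^2)$ can be replaced by $O(\log n)$.

\begin{theorem}[Robustness]\label{thm:upper}
There is a constant $C$ such that, if $\rho\ge C\eps^{-2}\big(\log^2n+\log\frac{\log 2m}{\delta}\big)$, then against any adversary each rule fails with probability at most $\delta$. When it does not fail, it keeps $O(\rho n\log 2m)$ edges.
\end{theorem}

\begin{figure}[htb]
\centering
\begin{tabular}{c|c|c|c}
Importance & Fixed input & Adaptive, earlier & Adaptive, this paper\\\hline\hline
Strong connectivity & $O(\log n)$ \cite{BK,AG} & $\tilde O(n)$ \cite{KS} & $\Omega(\log^{3/2}n)$, $O(\log^2n)$\\\hline
Local connectivity & $O(\log^2n)$ \cite{FH,HP} & $\tilde O(n)$ \cite{KS} & $\Theta(\log^2n)$\\\hline
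\end{tabular}
\caption{The value of $\eps^2\rho$ needed on simple graphs.}
\end{figure}

The rate is chosen before the stream is seen, so the lower bounds carry over to the size of the output.

\begin{corollary}\label{cor:size}
Let $n$ and $\eps$ be as in the lower bounds. Suppose that $\rho$ is chosen so that the failure probability is at most $1/3$ against every adversary that streams a simple graph. Then on some fixed stream of a simple graph, with probability at least $1/2$, the strong rule keeps $\Omega(\eps^{-2}n\log^{5/2}n)$ edges. For the local rule the bound is $\Omega(\eps^{-2}n\log^3n)$, which Theorem~\ref{thm:upper} matches.
\end{corollary}

Both attacks have the same plan. The adversary holds two components, each with a large family of cuts that the sample overestimates. It inserts a few edges between them and watches which ones are overweighted. It then glues the components together so that the surviving cuts cross those edges and avoid the other new edges. This doubles the connectivity and leaves a large family of cuts, so it can be repeated $\Theta(\log n)$ times. The errors of all rounds have the same sign.

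\paragraph{Connectivity vs Leverage Scores.}
Together with~\cite{GKP}, our results show that whether robustness is free depends on the notion of importance, even for a single problem. Our lower bounds concern the two sampling rules and not all sparsification algorithms. Likewise, Theorem~\ref{thm:upper} improves the analysis of these rules but does not give smaller sparsifiers than~\cite{GKP}. We do not close the gap of $\sqrt{\log n}$ for the strong rule.

\section{Connectivity Sampling}\label{sec:setup}
We first state the algorithm and the two operations used by the adversary. Proofs are in the appendices. Throughout, $\log$ is to base two.

\begin{definition}[Connectivity]
The local connectivity $\lambda_G(u,v)$ is the least value of a cut of $G$ that separates $u$ from $v$. The strong connectivity of $u$ and $v$ is the largest $k$ such that some $k$-edge-connected induced subgraph contains both. It is at most $\lambda_G(u,v)$.
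\end{definition}

\begin{algorithm}[htb]
\caption{Connectivity sampling at rate $\rho$}\label{alg}
\begin{algorithmic}[1]
\State $H_0\gets\emptyset$
\For{each edge $e_t=u_tv_t$}
\State $c_t\gets$ the strong or the local connectivity of $u_t,v_t$ in $H_{t-1}$, according to the rule
\State $p_t\gets\min\{1,\rho w_t/c_t\}$ \Comment{$p_t=1$ if $c_t=0$}
\State $H_t\gets H_{t-1}$; with probability $p_t$, add $e_t$ to $H_t$ with weight $w_t/p_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\lambda_t=\lambda_{G_t}(u_t,v_t)$. If there has been no failure before round $t$, then $\eps\le1/2$ gives the following.
\begin{enumerate}
\item[(U)] Both rules have $c_t\le2\lambda_t$.
\item[(L)] The local rule has $c_t\ge\lambda_{G_{t-1}}(u_t,v_t)/2$.
\item[(S)] The strong rule has $c_t\ge k/2$ if $u_t$ and $v_t$ lie in one connected component of $G_{t-1}$ and that component is $k$-edge-connected.
\end{enumerate}
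For the analysis, we compute $c_t$ in $G_{t-1}$ once a failure has occurred. This does not change whether the algorithm fails, and it makes (U), (L) and (S) hold at all times. Our bounds on the failure probability use nothing else about $c_t$. They therefore also hold if connectivity is measured in $H_{t-1}+e_t$, $G_{t-1}$ or $G_t$.

\paragraph{Clusters and Gluing.}
Each attack fixes an integer $M$. A \emph{cluster} is a set of more than $M$ vertices that induces an $M$-edge-connected subgraph of the input, such as a clique on $M+1$ vertices. To \emph{glue} two disjoint clusters is to insert $M$ edges between them, after which their union is a cluster. A cut of value less than $M$ splits no cluster. So lower bounds on connectivity, up to $M$, can be checked with the clusters contracted. Whenever we insert edges between two clusters, the total between them will stay at most $2M<(M+1)^2$. We can thus always use new vertex pairs, and the graph stays simple.

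\paragraph{Tests.}
A \emph{$(b,K)$-test} inserts $b$ edges between two clusters. It is \emph{valid} if $K\ge8\rho$, $b\ge K/\rho$, and each of its edges has $K/4\le c_t\le10K$, whatever the coins. Its \emph{excess} $Z$ is the total weight that its edges receive in the sample, minus $b$. The adversary can read $Z$ from the output.

\begin{lemma}\label{lem:test}
There is an absolute constant $\alpha\in(0,1)$ such that, conditioned on any past, a valid $(b,K)$-test has $Z\ge\alpha\sqrt{bK/\rho}$ with probability at least $\alpha$.
\end{lemma}

We call a test \emph{lucky} if this inequality holds. Each attack builds an initial graph by some time $t_0$, and afterwards only tests and glues. At time $t$, let $\Gain(S)=\err_t(S)-\err_{t_0}(S)$. Then
\begin{equation}\label{eq:win}
\Gain(S)>2\eps\Val_{G_t}(S)\quad\text{implies a failure at time $t_0$ or at time $t$.}
\end{equation}

\section{Attacking the Local Rule}\label{sec:local}
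We start with the simpler attack. It uses diamond graphs, which are familiar from online Steiner tree lower bounds~\cite{IW}. Their many automorphisms let the adversary choose, separately at every location and scale, how two copies are glued.

Let $D_0$ be a single edge, whose ends we call the poles. Obtain $D_{j+1}$ from $D_j$ by replacing each edge $f$ with two paths of length two, with new midpoints $x_f$ and $y_f$. We call $\{x_f,y_f\}$ a \emph{diagonal of depth $j$}. There are $4^j$ of them. For an integer $1\le h\le\sqrt\rho$, set
\[k_i=2^i\cdot8h^2\lceil\rho\rceil,\qquad K_{ij}=2^{h-j}k_i,\qquad b_{ij}=K_{ij}/h^2,\qquad M=4^hk_0.\]

\begin{definition}[Board]
A board of rank $i$ is a connected component of the input that is partitioned into clusters indexed by the vertices of $D_h$. Clusters adjacent in $D_h$ are joined by exactly $k_i$ edges. All other edges between clusters lie on diagonals, with at most $ib_{ij}/2$ on each diagonal of depth $j$.
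\end{definition}

To \emph{merge} boards $A,A'$ of rank $i<h$, the adversary builds an isomorphism $\phi$ between their copies of $D_h$, gluing each cluster to its image as soon as the image is chosen. It first matches the poles. Then, for $j=0,\ldots,h-1$ and each edge $f$ of $D_j$, it does the following with $f'=\phi(f)$.
\begin{enumerate}
\item Run a $(b_{ij},K_{ij})$-test between the cluster $x_f$ of $A$ and the cluster $x_{f'}$ of $A'$.
\item If the test is lucky, map $(x_f,y_f)$ to $(y_{f'},x_{f'})$. Otherwise map it to $(x_{f'},y_{f'})$.
\end{enumerate}
A lucky test ends up on a diagonal, where cuts can cross it. An unlucky test ends up inside a cluster.

\begin{lemma}\label{lem:board}
Under the local rule, every test in a merge is valid, and the result is a board of rank $i+1$.
\end{lemma}

\begin{lemma}\label{lem:boardgain}
Build $2^h$ boards of rank $0$ and merge them in pairs until one board of rank $h$ remains. If $\eps<\alpha^2h/(20\sqrt\rho)$, then the local rule fails with probability at least $\alpha/2$, conditioned on any past.
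\end{lemma}

Theorem~\ref{thm:local} follows by taking $h$ as large as $\rho$ and $n$ allow and repeating on disjoint vertex sets.

\section{Attacking the Strong Rule}\label{sec:strong}
Boards do not fool the strong rule: the early vertices of a diamond graph have high local connectivity but low strong connectivity. We use paths instead. Two paths have to be glued in order, so the adversary can favor lucky tests only by stretching one against the other, and stretching destroys some of the cuts.

The attack works because the benefit of stretching is linear and its cost is quadratic. Stretching by a fraction $\eta$ at each of $h$ scales makes a typical cut cross $\Omega(\eta h)$ lucky tests. A constant fraction of the cuts survives as long as $\eta^2h$ is small. So each of $h$ rounds collects $\Omega(\sqrt h)$ lucky tests, which gives the exponent $3/2$. Perturbing a curve at all scales is an idea from lower bounds for geometric matching~\cite{AKT,LS}.

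Fix the constants $\pi_0=\alpha^2/64$ and $Q=\lceil5/\pi_0\rceil$. For an integer $h$, set
\[\eta=\frac{\alpha}{64\sqrt h},\qquad\mu=\eta h,\qquad d=\lceil Q\mu h\rceil,\qquad\beta=\frac{\alpha^2\mu}{4\sqrt{d\rho}},\]
\[k_i=2^i\cdot8d\lceil\rho\rceil,\qquad r_i=2^hQ^{h-i},\qquad M=k_h.\]
We assume that $\mu\ge1$ and $d\le\rho$.

\begin{definition}[Chain]
A chain of rank $i$ is a connected component of the input that is partitioned into clusters $C_0,\ldots,C_{r_i}$, with at least $k_i$ edges between consecutive clusters. For each $x\in[r_i]$, the set $S_x=C_0\cup\cdots\cup C_{x-1}$ must satisfy
\[\Val(S_x)\le(1+i/h)k_i\qquad\text{and}\qquad\Gain(S_x)\ge i\beta k_i.\]
\end{definition}

Let $(C_x)$ and $(C'_y)$ be chains of rank $i<h$, with cuts $S_x$ and $S'_y$, and let $r=r_i$. To \emph{align} them, the adversary glues $C_0$ to $C'_0$ and then grows a binary tree of depth $h$. Its nodes are \emph{cells} $I\times J$, where $I$ and $J$ are real intervals that are open on the left and closed on the right. The root is $(0,r]\times(0,r]$. A cell of depth less than $h$ is processed as follows.
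\begin{enumerate}
\item Let $u$ and $v$ be the midpoints of $I$ and $J$; note that $u$ is an integer. Run a $(k_i/d,k_i)$-test between $C_u$ and $C'_{\lfloor v\rfloor}$.
\item If the test is lucky, let $v^*=v-\eta|J|$ and \emph{mark} the interval $(v^*,v]$. Otherwise let $v^*=v$.
\item The two children are the parts $\{x\le u,\ y\le v^*\}$ and $\{x>u,\ y>v^*\}$ of the cell.
\end{enumerate}

\begin{lemma}\label{lem:chain}
Under the strong rule, with probability at least $\pi_0$ conditioned on any past, the aligned chains can be glued into a chain of rank $i+1$.
\end{lemma}

A chain of rank $h$ has relative gain $\Omega(h\beta)=\Omega(\sqrt{h^{3/2}/\rho})$, which gives Theorem~\ref{thm:strong}.

\section{Adversarial Robustness of Connectivity Sampling}\label{sec:upper}
The offline analysis of~\cite{FH,HP} rests on a counting theorem: the cuts of value at most $zk$ induce at most $n^{2z}$ subsets of the edges of local connectivity at least $k$. In an adaptive stream these subsets depend on the coins, so a union bound over them is not valid. We prove a version in which the subset is guessed while the graph grows.

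\begin{theorem}[Online cut counting]\label{thm:guess}
There is a constant $C_0$ such that for all integers $n\ge2$ and $k\ge1$, some randomized procedure has the following property. It reads at most $n$ triples $(F_i,u_i,v_i)$, where $F_1\subseteq F_2\subseteq\cdots$ are multigraphs on $[n]$ and $\lambda_{F_i}(u_i,v_i)\ge k$. After each triple it outputs a bit. For every fixed input, every $j$ and every $S\subseteq[n]$,
\[\Pr[\text{for all $i\le j$, the $i$-th bit indicates whether $S$ separates $u_i$ from $v_i$}]\ge e^{-1}n^{-C_0\Val_{F_j}(S)/k}.\]
\end{theorem}

The procedure appears only in the analysis. Deriving adaptive sampling bounds from online prediction follows~\cite{RST,ABD}. The procedure uses minimum energy interpolation with an energy close to $\ell_1$, an idea from Herbster and Lever's work on graph labelling~\cite{HL}. Let
\[\sigma=\frac1{800n^3},\qquad\tau=\sigma^2,\qquad\psi(x)=\int_0^{|x|}\ln(1+s/\tau)\,ds.\]
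For a labelling $\ell$ of some of the vertices by $0$ and $1$, let $\mathcal E_F(\ell)$ be the minimum of $\sum_{ab\in F}\psi(q_a-q_b)$ over all $q\in\mathbb R^n$ that extend $\ell$. The next lemma lets us read increases in energy as code lengths.

\begin{lemma}\label{lem:kraft}
Suppose that $\lambda_F(u,v)\ge k$. For $a,b\in\{0,1\}$, let $\Delta_{ab}$ be the increase in $\mathcal E_F(\ell)$ when $u$ is labelled $a$ and $v$ is labelled $b$, with $\Delta_{ab}=\infty$ if this contradicts $\ell$. Let $\omega_{ab}=\exp(-320\Delta_{ab}/k)$. Then
\[\text{(A)}\quad\omega_{01}+\omega_{10}\le\frac1n\qquad\text{or}\qquad\text{(B)}\quad\sum_{a,b}\omega_{ab}\le1+\frac1n.\]
\end{lemma}

Our proof of the failure bound in Theorem~\ref{thm:upper} works for every rule that satisfies (U). This lets us treat refinement sampling~\cite{GKK}, whose robustness is raised as a possibility in Appendix~C of~\cite{BHM}. In the form we use, that algorithm reads an unweighted stream and keeps edge sets $R_{l,j}$ for $l\in[L]$ and $j\in[K]$, ordered lexicographically. A new edge is offered to the sets in order. It is \emph{eligible} for the first set, and for any set whose predecessor connects its ends. If eligible, it joins $R_{l,j}$ with probability $2^{-l}$. It is then sampled as in Algorithm~\ref{alg} with $c_t=2^l$, where $l$ is the largest index for which $R_{l,K}$ connects its ends, or $l=0$ if there is none.

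\begin{corollary}\label{cor:refine}
With $K\ge\log(2mL/\delta)$ and $\rho$ as in Theorem~\ref{thm:upper}, refinement sampling fails with probability at most $2\delta$ against any adversary.
\end{corollary}

\appendix
\section{Missing Proofs from Section~\ref{sec:setup}}
We use the Paley--Zygmund inequality in the form $\Pr[Y\ge\E Y/2]\ge(\E Y)^2/(4\E Y^2)$ for $Y\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $R=K/\rho$, so that $8\le R\le b$. Each edge of the test has $1/p_t\in[R/4,10R]$. Hence $Z$ is a sum of $b$ martingale differences $X_j$, with $|X_j|\le10R$ and conditional variance $1/p_t-1\in[R/8,10R]$. In particular $bR/8\le\E Z^2\le10bR$. The partial sums $Z_j$ satisfy
\[\E Z_j^4-\E Z_{j-1}^4\le8\,\E[Z_{j-1}^2X_j^2]+3\,\E X_j^4\le800bR^2+3000R^3,\]
so $\E Z^4\le3800b^2R^2$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}=\Omega(\sqrt{bR})$. Since $\E Z=0$, the positive part of $Z$ has mean $\E|Z|/2$. Its second moment is at most $10bR$, so Paley--Zygmund completes the proof.
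\end{proof}

\section{Missing Proofs from Section~\ref{sec:local}}
\begin{proof}[Proof of Lemma~\ref{lem:board}]
Consider the test for an edge $f$ of $D_j$, and write $K=K_{ij}$ and $b=b_{ij}$. We have $K\ge8\rho$, and $b\ge K/\rho$ because $h^2\le\rho$.

The ends of an edge of $D_{j+1}$ are joined by $2^{h-j-1}$ edge-disjoint paths in $D_h$. So $x_f$ has connectivity at least $2^{h-j-1}k_i=K/2$ to each end of $f$. The same holds for $x_{f'}$ and $f'$, and the ends of $f$ are already glued to those of $f'$. The tested clusters therefore have connectivity at least $K/2$, and (L) gives $c_t\ge K/4$.

The cluster $x_f$ has not yet been glued in this merge. It has degree $2^{h-j}$ in $D_h$ and lies on one diagonal. Including the test, at most $K+ib/2+b\le2K$ edges leave it. By (U), $c_t\le4K$, so the test is valid.

The map $\phi$ sends edges of $D_h$ to edges, and diagonals to diagonals of the same depth. After the merge, each edge carries $2k_i=k_{i+1}$ input edges. A diagonal of depth $j$ carries at most $ib_{ij}+b_{ij}=(i+1)b_{i+1,j}/2$.
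\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boardgain}]
Let $t_0$ be the time at which the boards of rank $0$ are complete. There are $2^{h-1-i}4^j$ tests of rank $i$ and depth $j$. Let $f_{ij}$ be the fraction of them that are lucky, and let $\bar f$ be the average of the $h^2$ numbers $f_{ij}$. By Lemmas~\ref{lem:test} and~\ref{lem:board}, $\E\bar f\ge\alpha$. As $\bar f\le1$, we have $\bar f\ge\alpha/2$ with probability at least $\alpha/2$. Fix such an outcome.

Choose a random union $S$ of clusters of the final board. Put exactly one pole in $S$ and proceed by depth. If an edge $f$ of $D_j$ is not cut, put $x_f$ and $y_f$ on the same side as its ends. If it is cut, put them on independent uniform sides. By induction, each edge of $D_j$ is cut with probability $2^{-j}$, and each diagonal of depth $j$ with probability $2^{-j-1}$.

Every lucky test of depth $j$ lies on a diagonal of depth $j$ of the final board. Unlucky tests and gluing edges lie inside clusters. For all $i$ and $j$,
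\[2^{h-1-i}4^j\cdot2^{-j-1}\cdot K_{ij}=M/4.\]
The edges of $D_h$ contribute $4^h2^{-h}k_h=M$ to the expected cut value. Each test has $K_{ij}/h^2$ edges, and a lucky test has excess at least $\alpha K_{ij}/(h\sqrt\rho)$. Therefore
\[\E_S\Val(S)\le\frac{5M}4,\qquad\E_S\Gain(S)\ge\frac{\alpha}{h\sqrt\rho}\cdot\frac M4\cdot h^2\bar f\ge\frac{\alpha^2hM}{8\sqrt\rho}.\]
If $\eps<\alpha^2h/(20\sqrt\rho)$, some $S$ has $\Gain(S)>2\eps\Val(S)$, and \eqref{eq:win} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For large $n$ the assumptions give $\rho\le n^{1/4}$. Take $h=\lfloor\min\{\sqrt\rho,(\log n)/50\}\rfloor$. Then $h/\sqrt\rho=\Omega(\min\{1,\log n/\sqrt\rho\})$, so Lemma~\ref{lem:boardgain} applies if $c$ is small enough. With cliques as the initial clusters, the construction uses at most $2^h4^h(M+1)\le2\cdot32^hk_0\le\sqrt n$ vertices. Run it $\lfloor\sqrt n\rfloor$ times on disjoint vertex sets. The algorithm survives all runs with probability at most $(1-\alpha/2)^{\lfloor\sqrt n\rfloor}$.
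\end{proof}

\section{Missing Proofs from Section~\ref{sec:strong}}
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $k=k_i$.

\emph{The tests are valid.} We have $k\ge8\rho$ and $k/d\ge k/\rho$. Once $C_0$ is glued to $C'_0$, the two chains form a $k$-edge-connected component, so (S) gives $c_t\ge k/2$. Different cells have different midpoints $u$, all with $1\le u<r$. Every old edge leaving $C_u$ crosses $S_u$ or $S_{u+1}$. Including its one test, at most $4k+k/d\le5k$ edges leave $C_u$. By (U), $c_t\le10k$.

\emph{The tests crossed by a cut.} Let $(x,y)$ be an integer point of a leaf. The set $S_x\cup S'_y$ separates $C_u$ from $C'_{\lfloor v\rfloor}$ precisely when exactly one of $x>u$ and $y>v$ holds. A cell that is not an ancestor of the leaf lies before the leaf in both coordinates or after it in both, so its test is not crossed. For an ancestor, $x>u$ is equivalent to $y>v^*$, so its test is crossed precisely when $y\in(v^*,v]$. Thus $S_x\cup S'_y$ crosses exactly $N(y)$ of the new tests, all of them lucky, where $N(y)$ is the number of marked intervals containing $y$.

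\emph{Many positions are good.} For real $y\in(0,r]$, let $X(y)=|I|/|J|$, where $I\times J$ is the leaf with $y\in J$. Call $y$ \emph{good} if
\[\alpha\mu/2\le N(y)\le Q\mu\qquad\text{and}\qquad X(y)\ge1/2.\]
Let $y$ be uniform and independent of the coins. At each depth the intervals $J$ partition $(0,r]$, and each $J$ is determined before its test is run. So Lemma~\ref{lem:test} gives $\alpha\mu\le\E N\le\mu$.

For the second moment, fix the coins, a marked interval $T=(v^*,v]$, and a depth greater than that of $T$. The point $v^*$ is a boundary of the partition at this depth. Hence, if the marked part of an interval $J$ meets $T$, the initial part of $J$ of length $(1/2-\eta)|J|\ge|J|/3$ lies in $T$. These initial parts are disjoint, so the marks at this depth cover at most $3\eta|T|$ of $T$. Summing over pairs of depths gives $\E N^2\le\mu+3\mu^2\le4\mu^2$. By Paley--Zygmund and Markov,
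\[\Pr[N\ge\alpha\mu/2]\ge\alpha^2/16,\qquad\Pr[N>Q\mu]\le1/Q\le\alpha^2/320.\]

For fixed coins, $\E_yX=1$ and $\E_yX^2=\frac1r\sum_{\text{leaves}}|I|^2/|J|$. Splitting a cell multiplies its contribution to this sum by $1$ if it is unlucky, and by
\[\frac14\left(\frac1{1/2-\eta}+\frac1{1/2+\eta}\right)=\frac1{1-4\eta^2}\]
if it is lucky. So $\E_yX^2\le(1-4\eta^2)^{-h}\le1+8\eta^2h$. Chebyshev's inequality gives $\Pr[X<1/2]\le32\eta^2h=\alpha^2/128$.

Altogether $y$ is good with probability at least $\alpha^2/32=2\pi_0$. So with probability at least $\pi_0$ over the coins, the good set has length at least $\pi_0r$. Assume this from now on.

\emph{Gluing.} The points $v^*$ and $v$ cut $(0,r]$ into at most $2^{h+1}\le2r/Q$ intervals, on each of which goodness is constant. There are therefore at least $\pi_0r-2r/Q\ge3r/Q$ good integers. If a leaf has any good integers in $J$, it has at most $|J|+1\le3|I|$ of them, while $I$ contains exactly $|I|$ integers. So we can pair at least a third of them, in increasing order, with distinct integers of $I$.

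This yields $r'=r/Q=r_{i+1}$ integer points $(x_1,y_1),\ldots,(x_{r'},y_{r'})$ in leaves, strictly increasing in both coordinates, with every $y_z$ good. Put $x_0=y_0=0$ and $x_{r'+1}=y_{r'+1}=r+1$. For $z=0,\ldots,r'$, glue into one cluster all $C_x$ with $x_z\le x<x_{z+1}$ and all $C'_y$ with $y_z\le y<y_{z+1}$. (The pair $C_0,C'_0$ is not glued again.)

Consecutive new clusters are joined by at least $2k=k_{i+1}$ edges. The $z$-th new cut is $S=S_{x_z}\cup S'_{y_z}$, and no gluing edge crosses it. It satisfies
\begin{align*}
\Val(S)&\le2(1+i/h)k+Q\mu k/d\le\big(1+(i+1)/h\big)k_{i+1},\\
\Gain(S)&\ge2i\beta k+\frac{\alpha\mu}2\cdot\frac{\alpha k}{\sqrt{d\rho}}=(i+1)\beta k_{i+1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Again $\rho\le n^{1/4}$. Suppose first that $\rho$ exceeds a sufficiently large constant $\rho_0$. Let $h$ be the largest integer with $d\le\rho$ and $(4Q)^h\le n^{1/10}$. Then $\mu\ge1$. Since $d=\Theta(h^{3/2})$, we have $d=\Omega(\min\{\rho,\log^{3/2}n\})$.

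A row of $r_0+1$ cliques, with $k_0$ edges between consecutive ones, has $(r_0+1)(M+1)\le4(4Q)^hk_0\le\sqrt n$ vertices. Build $\lfloor\sqrt n\rfloor$ such rows, and let $t_0$ be the time at which they are complete. They are chains of rank $0$.

In each of $h$ rounds, pair up the chains, apply Lemma~\ref{lem:chain} to each pair, and abandon the pairs for which it does not succeed. The number of successes dominates a binomial variable. By the Chernoff bound, $s\ge2$ chains yield at least $\pi_0s/8\ge s/(4Q)$ chains of the next rank, except with probability $e^{-\Omega(s)}$. Thus with probability $1-\exp(-n^{\Omega(1)})$, every rank up to $h$ is reached by at least $n^{1/3}$ chains.

A cut $S_x$ of a chain of rank $h$ has value at most $2k_h$ and gain at least $h\beta k_h$. Since $\mu h\ge d/(2Q)$,
\[h\beta\ge\frac{\alpha^2}{8Q}\sqrt{\frac d\rho}=\Omega\left(\min\left\{1,\sqrt{\frac{\log^{3/2}n}\rho}\right\}\right).\]
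This exceeds $4\eps$ if $c$ is small enough, and \eqref{eq:win} applies.

If $\rho\le\rho_0$, let $k=8\lceil\rho\rceil$ and $M=2k$. Join two cliques on $M+1$ vertices by $k$ edges, and then run a $(k,k)$-test between them. It is valid by (S) and (U). If it is lucky, the cut between the cliques has value $2k$ and gain at least $\alpha k/\sqrt{\rho_0}$. This is a failure when $c<\alpha/(4\sqrt{\rho_0})$. Repeat on $\lfloor\sqrt n\rfloor$ disjoint vertex sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
By Theorems~\ref{thm:strong} and~\ref{thm:local}, $\rho\ge\rho^*$, where $\rho^*\le n^{1/4}$ is the threshold in the relevant theorem. We may assume that $n$ is even. Stream the complete graph as $n-1$ consecutive perfect matchings. In the $j$-th matching $\lambda_t\le j$, so (U) gives $p_t\ge\min\{1,\rho^*/(2j)\}$. These lower bounds sum to $\Omega(\rho^*n\log n)$. By the Chernoff bound, with probability $1-o(1)$ the algorithm either fails or keeps $\Omega(\rho^*n\log n)$ edges.
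\end{proof}

\section{Missing Proofs from Section~\ref{sec:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:kraft}]
Put $\gamma=2n\sigma$ and $\zeta=4n\gamma=1/(100n)$. Let $g(z)=ze^{1-z}$ on $[0,1]$ and $g(z)=1$ for $z>1$. The function $g$ is nondecreasing and $e$-Lipschitz.

\emph{A bound along walks.} The function $\psi$ is even, convex and continuously differentiable. Let $q$ attain $\mathcal E_F(\ell)$. By truncation we may take $q\in[0,1]^n$. Fix $a,b$ with $\Delta_{ab}<\infty$, and let $q'$ be a minimizer for the extended labelling. Orient the edges arbitrarily, and let $x_e$ and $y_e$ be the differences of $q$ and $q'$ across $e$. Since $q'-q$ vanishes where $\ell$ is defined, optimality of $q$ gives $\sum_e\psi'(x_e)(y_e-x_e)=0$. Hence
\[\Delta_{ab}=\sum_eB_e,\qquad B_e:=\psi(y_e)-\psi(x_e)-\psi'(x_e)(y_e-x_e)\ge0.\]
Replacing $x_e$ and $y_e$ by their absolute values does not increase $B_e$. A direct calculation then gives
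\[B_e\ge\KL(|y_e|+\tau,\,|x_e|+\tau),\qquad\text{where }\KL(Y,X)=Y\ln(Y/X)-Y+X.\]
Define the \emph{length} of a walk $W$ as $\sum_{e\in W}(|x_e|+\tau)$, counting edges with multiplicity. Suppose that $W$ has length at most $z$ and that $q'$ differs by $1$ between its ends. Then
\begin{equation}\label{eq:walk}
\sum_{e\in W}B_e\ge-\ln g(z).
\end{equation}
This is trivial for $z\ge1$. For $z<1$, the log-sum inequality bounds the sum below by $\KL(Y,X)$ for some $Y\ge1$ and $X\le z$. By monotonicity this is at least $\KL(1,z)=-\ln g(z)$.

By Menger's theorem, there are $k$ edge-disjoint simple paths from $u$ to $v$. Call a path \emph{level} if any two values of $q$ on it differ by at most $2\gamma$.

\emph{Case 1: at least $k/2$ paths are level.} A level path has length at most $n(2\gamma+\tau)\le\zeta$. For $a\ne b$, \eqref{eq:walk} gives $\Delta_{ab}\ge-\frac k2\ln g(\zeta)$. So $\omega_{ab}\le g(\zeta)\le e\zeta\le1/(2n)$, and (A) holds.

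\emph{Case 2: more than $k/2$ paths are not level.} Each of these paths visits a vertex whose value differs from $q_u$ by more than $\gamma$. For $\theta\in(0,\gamma)$, its \emph{exit edge} is the first edge, starting from $u$, on which $q$ leaves the window $[q_u-\theta,q_u+\theta]$. Call $e$ \emph{steep} if $|x_e|>\sigma$. A given edge $e$ is the exit edge for a set of $\theta$ of measure at most $|x_e|$. For uniform $\theta$, a path's exit edge is therefore steep with probability at least $1-n\sigma/\gamma=1/2$. Fix $\theta$ for which at least $k/4$ paths have steep exit edges.

We next reroute these paths along short walks. Send $\varphi_e=\psi'(|x_e|)$ units of flow along each edge, towards the end with smaller $q$. Optimality of $q$ says that flow is conserved at every vertex not labelled by $\ell$. The flow is acyclic, so it decomposes into weighted paths between vertices labelled by $\ell$. Along each such \emph{flow path}, $q$ strictly decreases from $1$ to $0$. For any edge $f$ and any steep edge $e$,
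\[\varphi_f\le\ln(1+\sigma^{-2})\le2\ln(1+\sigma^{-1})\le2\varphi_e.\]

For each steep exit edge $e$, choose a flow path through $e$ with probability proportional to its weight. Form a walk that follows the original path from $u$ to the end of $e$ inside the window, and then follows the flow path to its endpoint labelled $1-a$. The values of $q'$ at the ends of this walk are $a$ and $1-a$. Put $z_1=q_u$ and $z_0=1-q_u$. The walk has length at most
\[2n\gamma+(z_a+\gamma)+2n\tau\le z_a+\zeta.\]

The first parts of these walks are edge-disjoint. A flow path is monotone in $q$, so it contains at most two edges with exactly one end in the window, and hence at most two exit edges. The second parts therefore use an edge $f$ at most $2\varphi_f/\min_{e\text{ steep}}\varphi_e\le4$ times in expectation. Summing \eqref{eq:walk} over the walks and taking expectations gives $5\Delta_{ab}\ge-\frac k4\ln g(z_a+\zeta)$, that is,
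\[\sqrt{\omega_{ab}}\le g(z_a+\zeta)^8.\]
The same argument applies with $v$ and $b$ in place of $u$ and $a$. Multiplying the two bounds and summing,
\[\sum_{a,b}\omega_{ab}\le\prod_{z\in(q_u,\,q_v)}\Big(g(z+\zeta)^8+g(1-z+\zeta)^8\Big),\]
where the product has one factor for each of the two values.

For $0\le z\le1/2$ we have $g(1-z)^8\le e^{-4z^2}\le1-2z^2$ and $g(z)^8\le z^2(ze^{2-2z})^2\le z^2e^2/4\le2z^2$. By symmetry, $g(z)^8+g(1-z)^8\le1$ on $[0,1]$. As $g^8$ is $8e$-Lipschitz, the product is at most $(1+16e\zeta)^2\le1+1/n$. So (B) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guess}]
The procedure keeps a partial labelling $\ell$, initially empty, and applies Lemma~\ref{lem:kraft} to each triple. If (A) holds, it has three options. It may output $0$ and leave $\ell$ unchanged, with weight $1$. It may also label the pair $(0,1)$ or $(1,0)$ and output $1$, with weight $\omega_{01}$ or $\omega_{10}$. If (A) does not hold, it has four options: label the pair $(a,b)$ and output $a\oplus b$, with weight $\omega_{ab}$.

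In both cases the weights sum to at most $1+1/n$. Each option is taken with probability equal to its weight divided by $1+1/n$. With the remaining probability, the procedure outputs $0$ and leaves $\ell$ unchanged.

Fix $S$. At each step, one option agrees with the indicator vector of $S$ and outputs the right bit. Follow these options for $j$ steps. The energy starts at $0$ and does not decrease when edges are added. The indicator vector of $S$ shows that it ends at no more than $\psi(1)\Val_{F_j}(S)$. So the increases $\Delta_{ab}$ along the way sum to at most this amount, and the options are all taken with probability at least
\[(1+1/n)^{-n}\exp\big(-320\,\psi(1)\Val_{F_j}(S)/k\big).\]
Finally, $\psi(1)\le\ln(1+1/\tau)=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X_t$ be the weight of $e_t$ in the sample minus $w_t$. For a power of two $k\le m$, say that $e_t$ has \emph{level} $k$ if $k\le\lambda_t<2k$. Fix $k$, and put $R=4k/\rho$ and $\theta=\eps/(2R)$. Consider an edge of level $k$. If $p_t=1$ then $X_t=0$, and otherwise (U) gives $w_t/p_t\le R$. Conditioned on everything before its coin, $X_t$ thus has mean zero, $|X_t|\le R$ and $\E X_t^2\le w_tR$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
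\begin{equation}\label{eq:mgf}
\E\exp\big(\theta(\pm X_t-\eps w_t/2)\big)\le1.
\end{equation}

\emph{Guessing.} We attach a bit $z_t$ to each edge of level $k$, using auxiliary randomness $\xi$ that is independent of the game. Maintain a spanning forest of the edges of level $k$. If $e_t$ joins the forest, give $(G_t,u_t,v_t)$ to the procedure of Theorem~\ref{thm:guess}, treating weights as multiplicities, and let $z_t$ be its output. Otherwise let $z_t$ be the parity of the bits on the forest path from $u_t$ to $v_t$. With probability $1/2$, decided at the start, use fair coins in place of the procedure.

Fix a play of the game, a time $t$ and a set $S$, and let $V=\Val_{G_t}(S)$. If the forest bits up to time $t$ indicate which forest edges cross $S$, then all bits up to time $t$ are correct for $S$. This has probability at least
\begin{equation}\label{eq:prior}
\frac1{2e}\exp\big(-\min\{C_0V\ln n/k,\ n\}\big)
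\end{equation}
over $\xi$.

\emph{Concentration.} For fixed $\xi$, the bit $z_t$ is determined before the coin for $e_t$ is tossed. By \eqref{eq:mgf}, for each sign,
\[Y_t=\E_\xi\exp\Big(\theta\sum_{s\le t:\ e_s\text{ has level }k}z_s(\pm X_s-\eps w_s/2)\Big)\]
is a nonnegative supermartingale with $Y_0=1$. Let $\Lambda=2\log(2m)/\delta$. Ville's inequality states that $\Pr[\sup_tY_t\ge\Lambda]\le1/\Lambda$. So with probability at least $1-\delta$, we have $Y_t<\Lambda$ for all times, levels and signs.

Assume this event. Let $V_k$ and $E_k$ be the contributions of level $k$ to $V$ and to $\err_t(S)$. Keeping only those $\xi$ whose bits are correct for $S$, \eqref{eq:prior} gives
\[|E_k|\le\frac\eps2V_k+\frac8{\eps\rho}\Big(k\ln(2e\Lambda)+\min\{C_0V\ln n,\ kn\}\Big).\]
Only levels $k\le V$ contain edges that cross $S$, and these $k$ sum to at most $2V$. The terms $kn$ with $k\le V/n$ sum to at most $2V$, and at most $\log n+1$ levels lie in $(V/n,V]$. Hence
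\[|\err_t(S)|\le\frac\eps2V+\frac{8V}{\eps\rho}\Big(2\ln(2e\Lambda)+2+C_0(\log n+1)\ln n\Big)\le\eps V\]
when $C$ is large enough. This holds for all $t$ and $S$ at once.

\emph{Size.} We follow the argument of~\cite{AG}. If there is no failure, then $c_t=0$ or $1\le c_t\le2m$. The edges with $c_t=0$ form a forest. For a power of two $k$, consider the kept edges with $k\le c_t<2k$. Each has weight at least $k/\rho$ in the sample. Suppose that there are at least $3\rho n$ of them. Then some of them form a subgraph in which every cut has at least $3\rho$ edges, since otherwise we could delete them all by splitting along smaller cuts at most $n-1$ times. Let $e_t$ be the last edge of this subgraph. Without $e_t$, every cut of the subgraph still has weight at least $(3\rho-1)k/\rho\ge2k$ in $H_{t-1}$. So $c_t\ge2k$ under either rule, a contradiction. Summing over $k$ gives $O(\rho n\log2m)$ edges.
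\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:refine}]
We show that (U) holds at all times with probability at least $1-\delta$. The result then follows by applying the failure bound of Theorem~\ref{thm:upper} to the rule $\min\{c_t,2\lambda_t\}$.

Fix $l$ and let $k=2^{l-1}$. Call $e_t$ \emph{weak} if $\lambda_t<k$, and let $N_j$ be the final number of weak edges in $R_{l,j}$. Having local connectivity at least $k$ in $G_t$ is an equivalence relation on the vertices. Below, its current classes are always contracted.

We claim that at most $kN_j$ weak edges are eligible for $R_{l,j+1}$. On arrival, put each such edge into the first of $k$ initially empty sets $T_1,\ldots,T_k$ that does not connect its ends. There is such a set, because a cut of value less than $k$ that separates the ends splits no class and cannot meet all $k$ sets.

Fix $i$, and consider the number of components of $T_i$ minus the number of components of $R_{l,j}$. It starts at $0$. The components of $T_i$ refine those of $R_{l,j}$, so the difference is nonnegative and does not grow when classes merge. It grows by at most one when a weak edge joins $R_{l,j}$, is unchanged when any other edge joins, and drops by one when an edge joins $T_i$. So $|T_i|\le N_j$, which proves the claim.

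The coins are fresh, so $\E N_{j+1}\le2^{-l}k\,\E N_j=\E N_j/2$. Hence $\E N_K\le2^{1-K}m\le\delta/L$. With probability at least $1-\delta$, then, $N_K=0$ for every $l$. In that case any two vertices connected by $R_{l,K}$ have local connectivity at least $2^{l-1}$, which gives $c_t\le2\lambda_t$.
\end{proof}

\end{document}
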